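# Experimentation, Imitation and Minimax Regret with More than Two Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of an infinite population choose myopically among $K$ actions with unknown payoff distributions on $[0,1]$. Each recalls only the last round and sees the action and payoff of one random other member. For $K=2$, Schlag (2004) showed that symmetric quasi-linear rules attaining equilibrium minimax regret imitate from round three on. We prove that this remains true for $K=3$ and fails for every $K\geq4$. For all sufficiently large $K$ we construct equilibria in which individuals experiment for $\log_2K-\log_2\log_2K+O(1)$ rounds and, after one round of transition, imitate forever. These are the only symmetric quasi-linear equilibria in which an observed success is always followed. In these equilibria, and in those for $K=3$, maximal regret in round $n$ is asymptotically $W((K-1)/e)/n$, where $W$ is the Lambert function.

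## 1 Introduction

An imitator only chooses actions that she has just seen. When there are many actions she thereby ignores nearly all of them. This paper asks when an individual who has no prior is willing to do so.

Earlier work supports imitation in bandit problems in three ways.

(a) *It raises average payoffs.* On this ground Schlag (1998) selects proportional imitation and derives the replicator dynamics.

(b) *It performs well when prescribed to everyone.* Celis et al. (2017), Su et al. (2018) and Lazarsfeld and Alistarh (2023) prove regret or convergence guarantees for given protocols with many actions. They do not ask whether an individual would want to follow the protocol.

(c) *It is exactly optimal for each individual.* Schlag (2004, Proposition 3) characterizes, for two actions, the symmetric quasi-linear rules that minimize maximal regret in each round when everyone uses them. They are imitative from round three on. The case of more actions is left open there, and we know of no later solution.

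We extend (c) to $K\geq3$ actions. Equilibrium rules are taken to be symmetric and quasi-linear, while an individual may deviate to any rule with one round of memory. Such equilibria exist for every $K$. Our findings are as follows.

1. For $K=3$ we characterize all such equilibria. Imitation starts in round three (Proposition 5).
2. For $K\geq4$ none of them is imitative in round two or three, or in any round $n\geq2$ with $5\cdot4^n\leq K$ (Proposition 6).
3. For all sufficiently large $K$ imitation still emerges. Let $N$ be the largest integer with $N2^N\leq3K/4$. There is an equilibrium in which two observed failures lead to an unobserved action up to round $N$, and in which everyone imitates from round $N+2$ on. Every equilibrium in which an observed success is always followed has this form (Proposition 7).

In the first and third case we also find the asymptotic value of minimax regret, including its constant. We do not compute how large $K$ has to be in the third case, and we do not settle whether imitation eventually emerges for the remaining $K\geq4$.

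Why do more actions matter? With two actions, equilibrium play depends only on the difference between two means. With more, nature chooses a whole vector of means, and their level can matter too. If the best action never fails, then a failure identifies a bad action and imitation is a mistake. With four or more actions, nature would exploit this if individuals imitated in round three. Prolonged experimentation changes nature's incentives. It keeps erasing information when payoffs are low and preserves it when payoffs are high. Nature is thus driven to problems in which even the best action sometimes fails, and there imitation is a best response.

Sections 2 and 3 describe the model. Section 4 contains the results and Section 5 concludes. The appendix supplies the estimates for large $K$.

## 2 Decision Problems and Rules

The model is that of Schlag (2004), with actions $1,\dots,K$ and $K\geq3$. A *decision-problem* assigns to each action $i$ a payoff distribution $P_i$ on $[0,1]$ with mean $\pi_i$. It is *Bernoulli* if all payoffs are $0$ (a failure) or $1$ (a success). Everyone faces the same unknown problem, and payoffs are independent across individuals and rounds. We write $\langle a,b\rangle$ for the vector of means $(a,b,\dots,b)$.

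A *rule* $f$ specifies a mixed action $f^{(1)}$ for round one and mixed actions $f^{(n)}(i,x,j,y)$ for rounds $n\geq2$. Here $(i,x)$ are the individual's own last action and payoff, and $(j,y)$ are those of the person sampled. We call $i$ and $j$ the *observed* actions. A rule is *imitative* in a round if it only chooses observed actions.

A rule is *symmetric* if it commutes with all relabelings of the actions. It is *quasi-linear* if the averaged rule
$$\tfrac12\left[f^{(n)}(i,x,j,y)+f^{(n)}(j,y,i,x)\right]$$
is affine in $x$ and in $y$ separately. For two actions this includes the quasi-linear rules of Schlag (2004). We call symmetric quasi-linear rules **simple**.

When everyone has used the same rule, the two observations are independent and identically distributed, so only the averaged rule matters. A simple rule randomizes uniformly in round one. In each later round its average is determined by seven probabilities that refer to Bernoulli payoffs:

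- $\lambda_k$, for $k=0,1,2$, is the probability of choosing an unobserved action when the observed actions coincide and there are $k$ successes.
- $\mu_k$, for $k=0,1,2$, is the same probability when the observed actions differ.
- $\nu$ is the probability of choosing the failed action when the observed actions differ and exactly one succeeds.

By symmetry all unobserved actions are equally likely.

A simple rule *follows success* if $\lambda_1=\lambda_2=\mu_1=\mu_2=\nu=0$. Such a rule is a *search rule* if $\lambda_0=\mu_0=1$, and *proportional* if $\lambda_0=\mu_0=0$. The proportional imitation rule of Schlag (1998) is proportional. So is proportional reviewing, which keeps the own action with probability $x$ and otherwise copies the sampled one.

## 3 Myopic Decision-Making under Regret

If everyone uses $f$, the population shares satisfy $q^{(1)}=f^{(1)}$ and
$$q^{(n)}=\sum_{i,j}q_i^{(n-1)}q_j^{(n-1)}\iint f^{(n)}(i,x,j,y)\,dP_i(x)\,dP_j(y).$$
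The *interim-regret*, or simply regret, in round $n$ is
$$r^{(n)}=\max_i\pi_i-\sum_iq_i^{(n)}\pi_i .$$
Given the earlier rules, a rule for round $n$ is *minimax* if it minimizes the supremum of $r^{(n)}$ over all decision-problems. The minimum is taken over all rules for that round, simple or not. The rule $f$ attains *equilibrium minimax interim-regret*, or is an *equilibrium*, if it is minimax in every round. We then write $v_n$ for its maximal regret in round $n$.

Under simple rules $q^{(n)}$ is a polynomial function of $\pi$ alone. We label actions so that $a:=\pi_1$ is the largest mean. Let $\Delta_n$ be the average gap $a-\pi_j$ among those who choose an action $j\neq1$ in round $n$, with $\Delta_n=0$ if there are none. Then
$$r^{(n)}=\Delta_n\bigl(1-q_1^{(n)}\bigr).$$

## 4 Equilibrium Minimax Interim-Regret

### 4.1 Preliminaries

The first lemma adapts Lemma 2 of Schlag (2004), which builds on Savage (1951) and Schlag (2003).

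**Lemma 1** *Suppose that the rules used before round $n$ are simple.*

*(i) Some simple rule is minimax in round $n$. Hence a simple equilibrium exists.*

*(ii) Suppose that a simple rule $g$ attains its maximal regret at $\pi^*$, and that $g$ maximizes expected payoff at $\pi^*$ among simple rules. Then $g$ is minimax, and every simple minimax rule also maximizes expected payoff at $\pi^*$ among simple rules.*

**Proof.** Replace any rule by the rule that is affine in each payoff and agrees with it on payoffs in $\{0,1\}$. The new regret in any problem equals the old regret in the Bernoulli problem with the same means. So maximal regret does not rise. It does not rise either when we average over relabelings, because regret is affine in the rule and earlier play is symmetric. Compactness of the set of parameters now gives (i).

In (ii), the regret of any simple rule at $\pi^*$ is at least the maximal regret of $g$. Both claims follow from this and (i). ■

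When discussing a single round we drop its index and mark the next round by a superscript $+$. Put
$$s_i=q_i\pi_i,\qquad u_i=q_i(1-\pi_i),\qquad m=\sum_is_i,\qquad F=1-m,$$
and $\alpha=K/(K-1)$, $\beta=K/(K-2)$.

A proportional rule yields the replicator step $q_i^+=(1+F)s_i+Fu_i=q_i(\pi_i+F)$. Relative to this step:

- Setting $\lambda_0=1$ takes mass $u_i^2$ from action $i$ and gives it $\sum_{j\ne i}u_j^2/(K-1)$.
- Setting $\mu_0=1$ takes mass $u_i(F-u_i)$ from action $i$ and gives it $[(F-u_i)^2-\sum_{j\neq i}u_j^2]/(K-2)$.

The parameters $\lambda_1$ and $\mu_2$ act in the same way. So if $\lambda_2=\mu_1=\nu=0$, then for some $\kappa$ independent of $i$,
$$q_i^+=\kappa+q_i(\pi_i+F)-\alpha\left[\lambda_0u_i^2+2\lambda_1s_iu_i\right]-\beta\left[\mu_0u_i(F-u_i)+\mu_2s_i(m-s_i)\right].\tag{1}$$
A search rule satisfies
$$(1+F)s_i+\frac{(F-u_i)^2}{K-1}\leq q_i^+\leq2s_i+\frac1{K-2}.\tag{2}$$
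Every simple rule satisfies $q_i^+\leq2q_i+1/(K-2)$. Therefore
$$q_i^{(n)}\leq\frac{2^n-1}{K-2},\quad\text{which is at most }\frac{2^n}K\text{ if }2^{n+1}\leq K.\tag{3}$$

Let $\bar\pi$ be the unweighted average of the means and $\bar\pi_{-j}$ the average without action $j$. Put $z_i=\pi_i-\bar\pi$ and $V=\sum_iq_i(\pi_i-m)^2$. Adding up the effects of the seven departures from a proportional rule gives
$$\begin{aligned}m^+={}&m+(1-2\nu)V-\alpha\sum_i\left[\lambda_0u_i^2+2\lambda_1s_iu_i+\lambda_2s_i^2\right]z_i\\&-\beta\sum_i\left[\mu_0u_i(F-u_i)+\mu_2s_i(m-s_i)\right]z_i\\&-2\mu_1\frac{K-1}{K-2}\sum_ju_j\sum_{i\neq j}s_i(\pi_i-\bar\pi_{-j}).\end{aligned}\tag{4}$$
Call a vector $\xi$ *ordered* if $\pi_i>\pi_j$ implies $\xi_i\geq\xi_j$, and *strictly ordered* if it implies $\xi_i>\xi_j$.

**Lemma 2** *Let $\pi$ be nonconstant and let $q$ result from simple rules. The coefficients of the parameters in (4) have the following signs.*

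*(i) If $u$ is positive and strictly ordered, all seven are nonpositive and those of $\lambda_0,\mu_0$ are negative. If also $\min_i\pi_i>0$, all seven are negative.*

*(ii) If $\pi=\langle1,b\rangle$ and $q_1<1$, those of $\lambda_0,\mu_0$ are positive.*

*(iii) Let $q$ be uniform and $\pi=\langle a,b\rangle$ with $a+b\geq1$. Then those of $\lambda_0,\mu_0$ are positive and those of $\lambda_2,\mu_1,\nu$ are negative. That of $\lambda_1$ is nonnegative and that of $\mu_2$ is nonpositive, both strictly so if $a+b>1$.*

*(iv) If $\pi=\langle a,0\rangle$, those of $\lambda_1,\lambda_2,\mu_1,\mu_2,\nu$ are nonpositive.*

**Proof.** For a vector $\xi$ with sum $X$,
$$\sum_i\xi_iz_i=\frac1K\sum_{i<j}(\xi_i-\xi_j)(\pi_i-\pi_j),$$
$$\xi_i(X-\xi_i)-\xi_j(X-\xi_j)=(\xi_i-\xi_j)(X-\xi_i-\xi_j).$$
The first identity, for $K-1$ actions, also applies to the inner sums in the last line of (4). The signs now follow from these facts:

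- In (i), $q$, $s$ and $(s_iu_i)_i$ are strictly ordered as well.
- In (ii), $u_1=0<u_j$ for $j\neq1$.
- In (iii), $s_1>s_j$ and $u_1<u_j$, while $s_1u_1-s_ju_j$ has the sign of $1-a-b$.
- In (iv), $s_j=0$ for $j\neq1$. ■

The next lemma reduces a phase of imitation to one dimension. Let $w_K=W((K-1)/e)$, the positive solution of $we^{w+1}=K-1$.

**Lemma 3** *Suppose that proportional rules are used in rounds $t+1,\dots,n$. Given $\phi_t:[0,1]\to[0,1]$, define*
$$\phi_{k+1}(x)=\phi_k(x)+x\phi_k(x)\bigl(1-\phi_k(x)\bigr)\quad\text{for }k\geq t.\tag{5}$$

*(i) If $q_1^{(t)}\geq\phi_t(x)$ for all $x\in[0,\Delta_t]$, then $r^{(n)}\leq\Delta_n(1-\phi_n(\Delta_n))$. The conclusion is strict if the hypothesis is strict and $\Delta_n>0$.*

*(ii) If $\phi_t\geq1/K$ and $\phi_t(x)\to1/K$ as $x\to0$, then $n\sup_xx(1-\phi_n(x))\to w_K$ as $n\to\infty$.*

**Proof.** (i) A replicator step reweights the actions $j\neq1$ by the factor $\pi_j+F$, which increases in $\pi_j$. Hence $\Delta_t\geq\dots\geq\Delta_n$. Moreover $q_1^+=q_1+\Delta q_1(1-q_1)$, which is strictly increasing in $q_1$ and nondecreasing in $\Delta$. Induction on $k$ gives $q_1^{(k)}\geq\phi_k(\Delta_n)$, and strictness is preserved.

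(ii) Step (5) multiplies the odds $\phi/(1-\phi)$ by $1+x/(1-x\phi)$. This factor lies between $1+x$ and $1/(1-x)$. So $y(1-\phi_n(y/n))$ converges to $y(K-1)/(K-1+e^y)$, uniformly for bounded $y$. For large $n$ we have $(1+y/n)^{n-t}\geq y^2/4$, so the expression is at most $4K/y$. The suprema therefore converge. The limit function attains its maximum $w_K$ at $y=1+w_K$. ■

The hypothesis of Lemma 3(i) can be verified directly in round two.

**Lemma 4** *Let the rule for round two have $\lambda_0=\mu_0=1$ and $\lambda_2=\mu_1=\nu=0$. Put*
$$c_1=(K-1)(1-\mu_2)+2\lambda_1,\qquad c_2=2K-1-c_1,\qquad h(x)=\frac{K+c_1x+c_2x^2}{K^2}.$$
*At $\pi=\langle1,1-x\rangle$ we have $q_1^{(2)}=h(x)$. At a general $\pi$ we have $q_1^{(2)}\geq h(\Delta_2)$ in each of the following cases:*

*(a) $K=3$, $\lambda_1=1$ and $\mu_2=0$;*

*(b) $K\geq4$ and $\mu_2=0$;*

*(c) $K\geq6$ and $r^{(2)}>1/3$.*

*In case (a), equality holds at every $\langle a,b\rangle$. In cases (b) and (c), equality with $\Delta_2>0$ requires $\pi=\langle1,b\rangle$.*

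**Proof.** Write $q=q^{(2)}$, $\Delta=\Delta_2$, $p=\bar\pi$, $F=1-p$ and $\sigma=\sum_iz_i^2$. Expanding (1) at the uniform distribution yields
$$K^2q_i=K+Bz_i+A(z_i^2-\sigma/K),\tag{6}$$
where
$$A=\beta-\alpha+2\alpha\lambda_1+\beta\mu_2>0,\qquad B=K(1+F-\mu_2p)+2\alpha(1-\lambda_1)F+2\alpha\lambda_1p.$$
Substituting $\langle1,1-x\rangle$ gives $h(x)$. Also $dB/dp\leq2\alpha-K$, which is negative for $K\geq4$. In case (a), $B=6$ and $A=9/2$.

Let $D$ be the unweighted average of $a-\pi_j$ over $j\neq1$. For these $j$ write $\pi_j=a-D+e_j$, and let $E=\sum_{j\neq1}e_j^2$. Then $z_1=D/\alpha\leq F$, $z_j=e_j-D/K$ and $\sigma=D^2/\alpha+E$. Comparing with $\langle1,1-D\rangle$, which has the same $z_1$ and a weakly larger $p$, we get
$$K^2q_1\geq K^2h(D)-AE/K.\tag{7}$$
This is an equality in case (a). It is strict if $K\geq4$, $a<1$ and $D>0$. Equation (6) also gives
$$K^2(1-q_1)(D-\Delta)=\sum_{j\neq1}e_j^2\left[B+A(z_j-D/K)\right]\geq cE$$
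with $c=B-Ap-AF/(K-1)$. In case (a) we have $\sum e_j^3=0$, so the sum equals $(6-3D)E$ and we take $c=3$ instead.

Suppose that $c>0$. Then $B>Ap$. Since $\sigma/K\leq z_1p$, equation (6) implies $q_1\geq1/K$. Hence $D-\Delta\geq cE/(K(K-1))$, and (7) yields
$$K^2\bigl(q_1-h(\Delta)\bigr)\geq\frac EK\left[\frac{c(c_1+2c_2\Delta)}{K-1}-A\right].$$
All claims therefore follow once we show
$$c>0\quad\text{and}\quad c(c_1+2c_2\Delta)>A(K-1).\tag{8}$$

*Case (a).* Here $cc_1=12>9=A(K-1)$.

*Case (b).* Since $A\leq K(K-1)$, we have $c\geq K-(\beta-\alpha)\geq5K/6$. So
$$\frac{cc_1}K\geq\frac56(3+2\lambda_1)>\frac1{K-2}+2\lambda_1=\frac{A(K-1)}K.$$

*Case (c).* Here $A\leq\alpha+2\beta\leq4.2$ and
$$B-Ap\geq2KF-(2\beta-\alpha)p\geq K(2.3F-0.3).$$
By (6), expected payoff in round two is at least $p+(B-Ap)\sigma/K^2$. As $\sigma/K\leq F$, this is at least $1-F+F\min\{0,2.3F-0.3\}$. If $F\leq1/3$ the last expression is at least $2/3$, contradicting $r^{(2)}>1/3$.

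So $F>1/3$ and $c\geq K(2.16F-0.3)>0.42K$. Hence $q_1\geq1/K$ and $\Delta>\alpha/3$, which gives $c_1+2c_2\Delta\geq2\alpha(2K-1)/3$. Now (8) follows from $K^2(2K-1)>15(K-1)^2$, which holds for $K\geq6$. ■

### 4.2 Three Actions

With three actions the two-action characterization has an exact counterpart.

**Proposition 5** *Let $K=3$.*

*(a) A simple rule is an equilibrium if and only if (i) in round two $\lambda_0=\lambda_1=\mu_0=1$ and the other four parameters are zero, and (ii) it is proportional in every round $n\geq3$.*

*(b) Let $\phi_2(x)=(1+x)(3+x)/9$ and define $\phi_n$ by (5). In every simple equilibrium $v_n=\max_{x\in[0,1]}x(1-\phi_n(x))$ for $n\geq2$, and $nv_n\to w_3\approx0.463$.*

One such rule behaves as follows in round two. If the observed actions coincide, it stays with probability $xy$ and otherwise draws one of the other two actions. If they differ, it stays with probability $x$, copies with probability $(1-x)y$, and otherwise tries the third action. It uses proportional reviewing afterwards.

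**Proof.** Under (i) and (ii), Lemmas 3 and 4 show that maximal regret in round $n$ is $\max_xR_n(x)$, where $R_n(x)=x(1-\phi_n(x))$. It is attained at every $\langle b+x,b\rangle$ for which $x$ maximizes $R_n$. We apply Lemma 1(ii) round by round, choosing $b$ suitably.

The function $R_2$ increases up to $x^*=(\sqrt{34}-4)/3<0.62$ and strictly decreases afterwards. At $\langle1,1-x^*\rangle$, Lemma 2(iii) shows that the parameters in (i) are the only ones that maximize expected payoff. This settles round two.

For $n\geq3$,
$$R_n(x)=R_2(x)\prod_{k=2}^{n-1}\bigl(1-x\phi_k(x)\bigr).$$
The product is positive and decreasing, so any maximizer $x$ lies in $(0,x^*]$. On this interval
$$(3-2x)\phi_{n-1}(x)-1\geq(3-2x)\phi_2(x)-1=\frac{x(6-5x-2x^2)}9>0.$$
This says that $u_1>u_2=u_3$ in round $n-1$ at $\langle x,0\rangle$. The same then holds at $\langle b+x,b\rangle$ for small $b>0$. By Lemma 2(i), exactly the proportional rules maximize expected payoff there. This proves (a), and Lemma 3(ii) completes (b). ■

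### 4.3 Four or More Actions

Three is the largest number of actions for which imitation starts in round three.

**Proposition 6** *Let $K\geq4$ and let $f$ be a simple equilibrium.*

*(a) The rule $f$ is imitative neither in round two nor in round three.*

*(b) In every round $n\geq2$ with $5\cdot4^n\leq K$, the rule $f$ has $\lambda_0=\mu_0=1$.*

So no simple equilibrium avoids a delay of order $\log K$.

**Proof.** (a) In round two consider the rule of Lemma 4 with $\lambda_1=1$ and $\mu_2=0$. Its regret is maximal at $\langle1,1-x^*\rangle$, where $x^*>0$ maximizes $x(1-h(x))$. By Lemmas 1(ii) and 2(iii), $f^{(2)}$ has $\lambda_0=\mu_0=1$ and $\lambda_2=\mu_1=\nu=0$. The derivative of $x(1-h(x))$ at $1$ is $(K^2-6K+4)/K^2$. So for $K\in\{4,5\}$ we have $x^*<1$, and $f^{(2)}$ also has $\mu_2=0$.

Now let $h$ refer to the parameters of $f^{(2)}$, and suppose that $f^{(3)}$ is imitative. By (4), a proportional rule is then minimax in round three. Let $\pi$ be any maximizer of its regret.

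Lemma 4 applies at $\pi$. For $K\leq5$ we are in case (b). For $K\geq6$ we have $h(0.7)\leq(2.19K-0.28)/K^2<0.36$. Comparison with $\langle1,0.3\rangle$ then gives
$$r^{(2)}\geq r^{(3)}\geq0.7\cdot0.64\cdot(1-0.7\cdot0.36)>1/3$$
at $\pi$, so we are in case (c).

If $\pi$ were not of the form $\langle1,b\rangle$, the strict parts of Lemmas 4 and 3(i) would make regret larger at $\langle1,1-\Delta_3\rangle$ than at $\pi$. So every maximizer has this form, with $b<1$ and $q_1^{(2)}<1$. By Lemma 2(ii), the coefficient of $\lambda_0$ in (4) is positive on the compact set of maximizers, and hence bounded away from zero near that set. A small $\lambda_0>0$ therefore lowers maximal regret. This is a contradiction.

(b) Let a search rule be used in round $n$, and let $\phi$ be the resulting share of action 1 at $\langle1,0\rangle$. By (3), $2^n\phi\leq1/5$. By Lemmas 1(ii), 2(ii) and 2(iv), it suffices to show that $\langle1,0\rangle$ maximizes regret.

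Take any Bernoulli problem $\pi$. Put $\varepsilon=1-a$, let $\bar b$ be the average of $\pi_2,\dots,\pi_K$, and let $m_k$ be expected payoff in round $k$. We must show that $\varepsilon+m_n\geq\phi$.

If $m_{n-1}\geq1/2$, then (2) gives $m_n\geq m_{n-1}^2\geq1/4\geq\phi$. Otherwise (2) and (3) give every action a share of at least $(1/2-1/40)^2/(K-1)$. So actions $2,\dots,K$ contribute at least $\bar b/5$ to $m_n$.

To bound the contribution of action 1, represent a choice in round $n$ as the root of a binary tree with $2^n-1$ nodes. Leaves choose uniformly. Every other node applies the averaged rule of its round to its two children. Run this tree under $\langle1,0\rangle$ and under $\pi$, using the same randomization for choices and independent draws for payoffs.

Condition on the root choosing action 1 in the first run. By symmetry, each node in that run is equally likely to use any of the actions $2,\dots,K$. So the probability that its action earns a different payoff under $\pi$ is at most $\varepsilon+\bar b$. If this happens at no node, the two runs coincide. Hence
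$$aq_1^{(n)}\geq\phi\bigl(1-2^n(\varepsilon+\bar b)\bigr)\geq\phi-(\varepsilon+\bar b)/5.$$
Adding $\varepsilon+\bar b/5$ completes the proof. ■

### 4.4 Many Actions

We now show that for large $K$ experimentation comes to a complete stop. Define
$$N=\max\{n:\ n2^n\leq3K/4\}=\log_2K-\log_2\log_2K+O(1).$$
For the rule under consideration, let $\phi_n(x)$ be the share of action 1 in round $n$ at $\langle x,0\rangle$. Let $R_n(x)=x(1-\phi_n(x))$ be the regret in that problem.

**Proposition 7** *There is $K_0$ such that the following holds for all $K\geq K_0$.*

*(a) A simple rule that follows success in all rounds is an equilibrium if and only if*

- *(i) it is a search rule in rounds $2,\dots,N$;*
- *(ii) in round $N+1$ the pair $(\lambda_0,\mu_0)\in[0,1]^2$ minimizes $\max_xR_{N+1}(x)$;*
- *(iii) it is proportional in every round $n\geq N+2$.*

*(b) Such rules exist, and each satisfies $nv_n\to w_K$ as $n\to\infty$. In particular, in every decision-problem the share of individuals choosing a best action tends to one.*

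Following success restricts only the class in which we characterize equilibria. The rules described are minimax against all deviations. The proof rests on the following estimates, which are proved in the appendix.

**Lemma 8** *Let search rules be used in rounds $2,\dots,N$, and any rule that follows success in round $N+1$. The following holds for large $K$. Error terms refer to $K\to\infty$ and are uniform in $\pi$, $x$, $n$ and the rule of round $N+1$.*

*(i) We have $q_1^{(N+1)}\geq1/K$. If $a\leq0.99$, then $q^{(N+1)}$ is positive and ordered.*

*(ii) On $[0.8,1]$ we have $\phi_n'\leq3/4+o(1)$ for $n\leq N$, as well as $\phi_{N+1}'\geq0$ and $\phi_{N+1}(x)\geq(1-o(1))(2x)^N/K$. On $[1-N^{-2},1]$ we have $\phi_{N+1}'\geq3/4-o(1)$.*

*(iii) If $n\leq N$ and $\Delta_n\geq0.9$, then $q_1^{(n)}\geq\phi_n(\Delta_n)-O((1-\Delta_n)/N)$.*

*(iv) If $a\geq0.99$, then $q_1^{(N+1)}\geq\phi_{N+1}(x)$ for all $x\in[0,\Delta_{N+1}]$.*

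**Proof of Proposition 7.** We prove both directions of (a) by induction on the round.

*Rounds $2\leq n\leq N$.* Use a search rule. By (3) and Lemma 8(ii), $R_n(1)=1-O(1/N)$ and $R_n'\geq1/5$ on $[0.9,1]$. If $\Delta_n<0.9$, then $r^{(n)}<R_n(1)$. Otherwise Lemma 8(iii) gives
$$r^{(n)}\leq R_n(\Delta_n)+O\bigl((1-\Delta_n)/N\bigr)\leq R_n(1).$$
So $\langle1,0\rangle$ maximizes regret. By Lemmas 1(ii), 2(ii) and 2(iv), search rules are minimax and $\lambda_0=\mu_0=1$ is necessary.

*Round $N+1$.* Take any rule that follows success. If $a<0.99$, regret is below $R_{N+1}(1)$. If $a\geq0.99$, regret is at most $R_{N+1}(\Delta_{N+1})$ by Lemma 8(iv). So maximal regret equals $\max_xR_{N+1}(x)$. By Lemma 2(iv), any simple rule does weakly worse at every $\langle x,0\rangle$ than the rule that follows success and has the same $\lambda_0,\mu_0$. With Lemma 1(i), this shows that (ii) is necessary and sufficient.

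*Rounds $n\geq N+2$.* Use a proportional rule. By Lemmas 1(ii) and 2(i), it suffices to find a maximizer of regret at which $u$ is positive and strictly ordered in round $n-1$. Lemmas 3(i) and 8(iv) bound regret by $\max_xR_n(x)$ whenever $a\geq0.99$. So one of two cases occurs.

*Case 1: some $\langle x,0\rangle$ with $x\geq0.99$ is a maximizer.* We have
$$1-\phi_n(x)=\bigl(1-\phi_{N+1}(x)\bigr)\prod_{k=N+1}^{n-1}\bigl(1-x\phi_k(x)\bigr).$$
All factors are positive and nonincreasing on $[0.8,1]$. Using only the first two, Lemma 8(ii) gives on $[1-N^{-2},1]$
$$(\log R_n)'(x)\leq1/x-(1+x)\phi_{N+1}'(x)\leq-1/2+o(1).$$
So the maximizer satisfies $x\leq1-N^{-2}$. For $j\neq1$ and large $K$ it follows that
$$u_1\geq N^{-2}\phi_{N+1}(x)\geq(1-o(1))\frac{1.98^N}{N^2K}>\frac1{K-1}\geq u_j>0.$$

*Case 2: some maximizer has $a<0.99$.* Then $R_n(1)<0.99$, so (3) gives $2^n>(K-2)/100$. Since $2^N\leq K/N$, this implies $n\geq N+203$ for large $K$.

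Let $\delta=\pi_i-\pi_j>0$. By Lemma 8(i), $q_i\geq q_j>0$ in round $N+1$. Each replicator step keeps the shares positive and multiplies $q_i/q_j$ by at least $1+\delta/2$. So in round $n-1$,
$$\frac{q_i}{q_j}\geq(1+\delta/2)^{201}>1+100\delta\geq\frac{1-\pi_j}{1-\pi_i}.$$
Hence $u_i>u_j>0$. This completes (a).

A minimizer in (ii) exists by compactness. For the limit in (b), Lemma 8(i) allows us to apply Lemma 3 from round $N+1$ with the constant initial function $1/K$. This gives $\limsup nv_n\leq w_K$. The reverse bound follows from $v_n\geq\max_xR_n(x)$ and Lemma 3(ii), applied to $\phi_{N+1}$. ■

## 5 Conclusion and Outlook

Minimax regret supports exact imitation beyond two actions, but the experience required grows with the number of actions. Among simple equilibria, two rounds of experience suffice if and only if there are at most three actions. For large $K$ a delay of order $\log K$ is unavoidable. If successes are always followed, the first imitative round is $N+1$ or $N+2$, and behavior remains imitative from then on.

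Two questions remain open. One is whether imitation eventually becomes exact when $4\leq K<K_0$. The other is what happens in the long run in equilibria that are not simple or, for large $K$, do not follow success.

## A Appendix: Proof of Lemma 8

Throughout, $K$ is large, all rounds are at most $N+1$, and $c,C$ denote positive absolute constants. Put $\varepsilon_t=2^t/K$. By (3), every share in round $t$ is at most $\varepsilon_t$. Moreover $\sum_{t\leq N+1}\varepsilon_t=O(1/N)$.

Let $S_t(x)=\sum_{k=0}^{t-1}(2x)^k$. For $t\leq N$, inequality (2) gives
$$q_i^{(t)}\leq\frac{S_t(\pi_i)}{K-2},\qquad\text{and hence}\qquad(1-2\pi_i)q_i^{(t)}\leq\frac1{K-2}.\tag{9}$$
Writing $\lambda=\lambda_0$ and $\mu=\mu_0$, a rule that follows success yields
$$\begin{aligned}q_i^+={}&(1+F)s_i+(1-\lambda)u_i^2+(1-\mu)u_i(F-u_i)\\&+\lambda\frac{\sum_{j\neq i}u_j^2}{K-1}+\mu\frac{(F-u_i)^2-\sum_{j\neq i}u_j^2}{K-2}.\end{aligned}\tag{10}$$
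For a pair of actions let $\delta=\pi_i-\pi_j\geq0$ and $d=q_i-q_j$. By (1),
$$d^+=(1+\omega)(\pi_id+q_j\delta)+(F-\omega)d,\tag{11}$$
where $\omega=\lambda\alpha(u_i+u_j)+\mu\beta(F-u_i-u_j)\in[0,\beta F]$. Search rules have $\omega\geq F$.

### A.1 The order of the shares: part (i)

Note that $F-\omega\geq-2/(K-2)$. So (11) preserves $d\geq0$ whenever $\pi_i\geq2/(K-2)$. In particular, action 1 always has the largest share if $a\geq0.99$.

Now let $a\leq0.99$, so that $F\geq0.01$. By (2), all shares are at least $c/K$ up to round $N$. By (10), they are positive in round $N+1$.

It remains to treat pairs with $\pi_i<2/(K-2)$. For these, (9) gives $q_j\leq2/K$ up to round $N$. If $0\leq d\leq12\delta/K$, then (11) gives
$$d^+\geq\frac{c\delta}K-\frac{24\delta}{K(K-2)}\geq0.$$
For a search step it also gives
$$d^+\leq3(\pi_id+q_j\delta)\leq d/2+6\delta/K\leq12\delta/K.$$
By induction $d\geq0$ in all rounds up to $N+1$. This proves (i).

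### A.2 The problems $\langle x,0\rangle$: part (ii)

At $\langle x,0\rangle$, equation (10) maps the share $q$ of action 1 to
$$T_{\lambda\mu}(q)=xq(2-xq)+(1-\lambda)(1-x)^2q^2+(1-\mu)(1-x)q(1-q)+\frac{\lambda+\mu(K-1)}{(K-1)^2}(1-q)^2.$$
Write $T=T_{11}$. For $x\in[0.8,1]$ and $q\leq\varepsilon_t$, the quantities $T$, $\partial_qT$ and $\partial_xT$ equal $2xq+1/K$, $2x$ and $2q$ respectively, each up to a factor $1+O(\varepsilon_t)$. Since $S_{t+1}=2xS_t+1$, induction gives for $t\leq N$
$$\phi_t=(1+O(1/N))S_t/K,\qquad\phi_t'=(1+O(1/N))S_t'/K.\tag{12}$$
In the last step we have
$$T_{\lambda\mu}(q)\geq xq(2-xq),\qquad\partial_qT_{\lambda\mu}\geq2x-O(1/N),\qquad\partial_xT_{\lambda\mu}\geq q(1-q)\geq0.$$
Also $x^tS_t'(1)\leq S_t'(x)\leq S_t'(1)=(t-2)2^t+2$. Part (ii) now follows from $N2^N\leq3K/4<(N+1)2^{N+1}$.

For later use, (9) gives for all $x\in[0,1]$
$$\phi_{N+1}(x)\leq2\phi_N(x)+\frac1{K-2}\leq\frac{CN\max\{1,2x\}^N}K.\tag{13}$$

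### A.3 Earlier payoffs are bounded by later ones

Let $m_t$ be expected payoff in round $t$, and let $y_t=\sum_{j\neq1}q_j^{(t)}\pi_j$. We show that for $k\leq t\leq N+1$,
$$m_k\leq m_t+O(\varepsilon_t)\qquad\text{and}\qquad y_k\leq(1+o(1))y_t.\tag{14}$$

*First inequality.* Consider an auxiliary population that, after two failures, draws uniformly from all $K$ actions. This is a variant of the selection-mutation model of Kingman (1978). Let $G_t$ be its failure rate in round $t$, and put $G_0=1$. Its shares are $Q_t(\pi_i)/K$, where
$$Q_1=1,\qquad Q_{t+1}(x)=(1+G_t)xQ_t(x)+G_t^2.$$
For $0\leq k\leq t$, the coefficient of $x^k$ in $Q_{t+1}$ is $G_{t-k}^2\prod_{l=t-k+1}^t(1+G_l)$.

Suppose that $G_0\geq\dots\geq G_t$. Then $H=Q_{t+1}-Q_t$ has a positive leading coefficient, and its other coefficients are nonpositive. So $H(x)/x^t$ is nondecreasing, and there is $x_0\geq0$ with $(x-x_0)H(x)\geq0$ for all $x\geq0$. Since $\sum_iH(\pi_i)=0$, we get $\sum_i\pi_iH(\pi_i)\geq0$, that is, $G_{t+1}\leq G_t$. By induction, auxiliary payoffs never fall.

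Let $\theta_t$ be the total variation distance between the auxiliary shares and those generated by search rules. Each choice uses two draws from the population, and given these draws the two rules differ by at most $2/K$. So $\theta_{t+1}\leq2\theta_t+2/K$ and $\theta_t\leq(2^t-2)/K$. This proves the first inequality for search rules, even if one is used in round $N+1$.

The inequality also holds if round $N+1$ is proportional, since then $m_{N+1}\geq m_N$. By linearity it holds whenever $\lambda=\mu$. Changing $\lambda$ affects an event of probability $\sum_iu_i^2\leq\varepsilon_N$, so it holds in general.

*Second inequality.* In any round $k\leq N$, (10) and then (9) give
$$q_j^+\geq\bigl(1-C(m_k+\varepsilon_k)\bigr)\left[2s_j+(1-\mu)u_j+\frac\mu{K-2}\right],$$
where the bracket is at least $q_j$. Hence
$$y_{k+1}\geq\bigl(1-C(m_k+\varepsilon_k)\bigr)y_k.\tag{15}$$
Since $y_t\leq m_t\leq y_t+\varepsilon_t$, the first inequality in (14) implies
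$$y_k\leq y_t+O(\varepsilon_t)\quad\text{for }k\leq t.\tag{16}$$

If $y_t\geq N^{-1/2}$, then (16) suffices. Otherwise $m_k=O(N^{-1/2})$ for all $k\leq t$. Put $l=\min\{t,N-\lceil3\log_2N\rceil\}$. For $l\leq k\leq t$, at most $O(\log N)$ applications of (15) give $y_k\leq(1+o(1))y_t$.

For $k\leq l$, (16) gives $y_k\leq y_l+O(N^{-4})$. This suffices if $y_l\geq N^{-2}$. If $y_l<N^{-2}$, it shows that $\sum_{k\leq l}(m_k+\varepsilon_k)=O(1/N)$, and then (15) gives $y_k\leq(1+O(1/N))y_l$. This proves (14).

### A.4 Large gaps: part (iii)

Fix $t\leq N+1$ with $\Delta:=\Delta_t\geq0.9$, and put $b=a-\Delta\leq1-\Delta$. By (14), $y_k\leq(1+o(1))b$ for all $k\leq t$. We compare the share $q$ of action 1 with $\phi_k(\Delta)$, so the maps $T$ and $T_{\lambda\mu}$ are taken at $x=\Delta$.

We first show that the other shares are nearly equal. Let $Z=\min_{\xi}\sum_{j\neq1}|q_j-\xi|$. By (1), a search step has the form
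$$q_j^+=\kappa+(1+F)s_j-\frac{2Fu_j-\alpha u_j^2}{K-2}.$$
So $Z^+\leq2y+3(Z+y)/(K-2)$. Initially $Z=0$, and hence $Z=O(b)$ up to round $\min\{t,N\}$. As $\sum_{j\neq1}|u_j-q_j|=y$, it follows that
$$\sum_{j\neq1}u_j^2=\frac{(1-q-y)^2}{K-1}+O(b^2).\tag{17}$$

By (10) and (17), a search step satisfies
$$q^+=aq(2-aq-y)+\frac{K(1-q-y)^2}{(K-1)^2}+O\!\left(\frac{b^2}{K^2}\right)\geq T(q)+0.9bq-\frac{3b}K.$$
As $b\leq0.1$, the right side is at least $2\Delta q(1-q)$. So $q_1^{(k)}\geq(1-o(1))(2\Delta)^{k-1}/K$ for $k\leq\min\{t,N\}$.

Put $\gamma_k=q_1^{(k)}-\phi_k(\Delta)$, so that $\gamma_1=0$. The mean value theorem gives, for each search step,
$$\gamma_{k+1}\geq\tau_k\gamma_k+0.9bq_1^{(k)}-3b/K,\qquad\tau_k=2\Delta(1+O(\varepsilon_k)).$$
When we iterate up to round $k$, each of the $k-1$ positive terms contributes at least $cb(2\Delta)^k/K$. The negative terms are bounded by a geometric series. Thus
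$$\gamma_k\geq(ck-C)\,b\,(2\Delta)^k/K\quad\text{for }k\leq\min\{t,N\}.\tag{18}$$
Since $(2\Delta)^k/K=O(1/N)$, this proves (iii).

Suppose now that $t=N+1$, and consider the last step. For $i=1$ the first line of (10) equals
$$q(a+F)-\lambda u_1^2-\mu u_1(F-u_1).$$
Compare this with the problem $\langle\Delta,0\rangle$ at the same $q$. The term $a+F$ exceeds its counterpart by $b(1-q)-y\geq-o(1)b$. The terms $u_1$ and $F-u_1$ are no larger than their counterparts. By (17), the second line of (10) differs from its counterpart by $O(b/K)$. So
$$q^+\geq T_{\lambda\mu}(q)-o(1)bq-O(b/K).$$
Now $\gamma_N\geq0$ by (18), $\partial_qT_{\lambda\mu}\geq1.7$, and $q=\gamma_N+O((2\Delta)^N/K)$ by (12). Hence $\gamma_{N+1}\geq\gamma_N-O(b(2\Delta)^N/K)$, which is nonnegative by (18). We have shown that
$$q_1^{(N+1)}\geq\phi_{N+1}(\Delta_{N+1})\quad\text{if }\Delta_{N+1}\geq0.9.\tag{19}$$

### A.5 A high best mean: part (iv)

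Let $a\geq0.99$, $\Delta=\Delta_{N+1}$ and $x\leq\Delta$. We distinguish three cases.

*Case $\Delta\geq0.9$.* By part (ii), $\phi_{N+1}$ is nondecreasing on $[0.8,1]$. By part (ii) and (13), its values on $[0,0.8]$ lie below $\phi_{N+1}(0.9)$. So (19) gives the claim.

*Case $0.01\leq\Delta<0.9$.* By (14), $m_k\leq a-\Delta+O(1/N)$ for all $k\leq N$. By (10), each step multiplies $q_1$ by at least
$$a(2-m_k)\geq1-(1-a)^2+a\Delta-O(1/N)\geq1+0.9\Delta\geq1.005\max\{1,2\Delta\}.$$
So $q_1^{(N+1)}\geq1.005^N\max\{1,2\Delta\}^N/K$. This exceeds the bound in (13).

*Case $\Delta<0.01$.* Consider the lead $\ell=Kq_1-1=\sum_j(q_1-q_j)$. Its summands are nonnegative by Section A.1.

At $\langle x,0\rangle$, summing (11) over $j$ gives $\ell^+\leq2.1x(\ell+1)$ for a search step, and $\ell^+\leq\ell+2.1x(\ell+1)$ for the last step. So $\ell\leq2.2x$ up to round $N$, and $K\phi_{N+1}(x)-1\leq5\Delta$. It remains to show that $\ell_{N+1}\geq5\Delta$ at $\pi$.

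At $\pi$, lead and regret satisfy
$$\ell^+\geq0.99\ell+r,\qquad r^+\leq r+\beta F^2(r+\ell).\tag{20}$$
The first inequality follows by summing (11), where the coefficient of $d$ is $a+F-\omega(1-a)\geq a$. For the second, recall that a proportional rule does not raise regret. Our rule departs from a proportional one with probability at most $F^2$. It then picks an unobserved action, whose expected gap is at most
$$\frac{\sum_j(a-\pi_j)}{K-2}\leq\beta q_1\sum_j(a-\pi_j)\leq\beta(r+\ell).$$

Suppose that $\ell_{N+1}<5\Delta$. Since $0.99^{10}>0.9$, the first inequality in (20) gives $\ell_k<6\Delta$ and $r^{(k)}<6\Delta$ for $N-9\leq k\leq N$. In these rounds $F=1-a+r\leq0.07$, so the second inequality gives $r^{(k+1)}\leq r^{(k)}+0.06\Delta$. Moreover $r^{(N+1)}\geq0.99\Delta$. Applying the first inequality once more yields
$$\ell_{N+1}\geq0.9\sum_{k=1}^{10}(0.99-0.06k)\Delta=5.94\Delta.$$
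This contradiction proves (iv). ■
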